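\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\av}{Av}

\begin{document}
\title{Convergence of the Poincar\'e constant\\ and the geometry of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poincar\'e constant of a square-integrable random vector in a separable
Banach space $B$ is at least its weak variance, with equality for Gaussian
vectors. We study the gap between the two for normalised sums of $n$ IID
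vectors, in the worst case over summands with Poincar\'e constant at most 1.
The gap tends to zero if and only if the supremum $p_B$ of the Rademacher
types of $B$ exceeds 1. In infinite dimensions the gap between the square
roots is $n^{1/p_B-1+o(1)}$. The gap itself is $O(1/n)$ in $\ell_2(B)$ if and
only if $B$ is 2-smooth, and has exact order $n^{1-\min(p,2)}$ in $L_p[0,1]$
for $1\le p<\infty$. The Central Limit Theorem is neither necessary nor
sufficient for convergence. In particular, some bounded vector in $C[0,1]$
with finite Poincar\'e constant satisfies it, while the constants of the
normalised sums stay away from that of their Gaussian limit.
\end{abstract}

\section{Introduction and results}

A Poincar\'e inequality controls the variance of every function of a random
vector by the mean square of its derivative. We ask when, for a long sum of
independent vectors, the best constant is already attained in the limit by
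linear functions.

Throughout, $B$ is a real separable Banach space, all random vectors satisfy
$\|X\|_2:=(\ep\|X\|^2)^{1/2}<\infty$, and functionals carry the dual norm. A
\emph{test function} is a function $g=\phi(t_1,\ldots,t_k)$, where
$t_j\in B^*$ and $\phi\in C^1(\re^k)$ has bounded gradient. Its derivative
$g'(x)$ lies in $B^*$.

\begin{definition}
The Poincar\'e constant $R_X\in[0,\infty]$ is the least constant such that
$$ \var g(X)\le R_X\,\ep\|g'(X)\|^2 $$
for all test functions $g$. The weak variance is
$\sigma_X^2=\sup_{\|t\|\le1}\var t(X)$.
\end{definition}

The following facts, given for $B=\re$ by Borovkov and Utev (1984), need no
geometry.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $R_{aX+b}=a^2R_X$ for $a\neq0$, and $R_{QX}\le\|Q\|^2R_X$ for bounded
linear $Q$.
\item $R_{X+Y}\le R_X+R_Y$ for independent $X$ and $Y$.
\item $R_X\ge\sigma_X^2$, and equality holds when $X$ is Gaussian.
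\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is the chain rule. For part 2, split the variance by conditioning on
$X$, and note that $h(x)=\ep g(x+Y)$ is a test function with
$\|h'(x)\|\le\ep\|g'(x+Y)\|$. The inequality in part 3 comes from linear $g$.
If $(t_j(X))_j$ is Gaussian with covariance $\Sigma$, then the Gaussian
Poincar\'e inequality gives
$\var g(X)\le\ep\,\nabla\phi^{T}\Sigma\nabla\phi\le\sigma_X^2\ep\|g'(X)\|^2$.
\end{proof}

Given IID copies $X_i$ of $X$, put $U_n=\sum_{i=1}^n(X_i-\ep X)/\sqrt n$, so
that $\sigma_X^2\le R_{U_n}\le R_X$. Chen and Lou (1990) asked for the limit
of $R_{U_n}$. On the line it is $\sigma_X^2$ when $R_X$ is finite; see Utev
(1992) and Johnson (2004). Johnson stated the rate $1/n$ under finite Fisher
information. Courtade (2020) pointed out that the argument yields $1/\log n$.
He proved that rate in Euclidean space, with no dependence on dimension or
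Fisher information, and suggested $1/n$ as the true one. The rate $1/n$ is
known for relative entropy under a Poincar\'e inequality (Johnson and Barron
(2004), Maitre (2026)). For general norms, Talagrand (1996) controls suprema
of bounded empirical processes through the weak variance and the expected
supremum, but this concerns only convex Lipschitz functions.

We show that for a general norm both the limit and the rate are decided by
the geometry of the space. We measure the gap in two ways.

\begin{definition}
With suprema over all $X$ in $B$ such that $R_X\le1$, let
$$ \delta_n(B)=\sup\left(R_{U_n}-\sigma_X^2\right),\qquad
\Delta_n(B)=\sup\left(\sqrt{R_{U_n}}-\sigma_X\right).$$
\end{definition}
Both lie in $[0,1]$, and $\Delta_n^2\le\delta_n\le2\Delta_n$. Below,
$\epsilon,\epsilon_1,\epsilon_2,\ldots$ are independent uniform signs.

\begin{definition}
Let $1\le p\le2$. The space $B$ has type $p$ with constant $T$ if
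$\|\sum_i\epsilon_ix_i\|_2\le T(\sum_i\|x_i\|^p)^{1/p}$ for all finite
sequences in $B$, and $p_B$ is the supremum of its types. It is
$(p,D)$-smooth if
\begin{equation}\label{eq:smoothdef}
\left(\frac{\|x+y\|^2+\|x-y\|^2}{2}\right)^{p/2}\le\|x\|^p+D^p\|y\|^p
\qquad\mbox{for all }x,y\in B,
\end{equation}
and $p$-smooth if this holds for some $D$.
\end{definition}
Both properties pass, with the same constants, to quotients of $B$. By
Minkowski's inequality in $L_{2/p}$ they also pass to $L_2(\Omega;B)$ and to
the space $\ell_2(B)$ of square-summable sequences in $B$.

Our main result identifies the spaces in which the limit is the weak variance.

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item $p_B>1$;
\item $\delta_n(B)\to0$;
\item $R_{U_n}\to\sigma_X^2$ for every $X$ in $\ell_2(B)$ with $R_X<\infty$.
\end{enumerate}
If $p_B=1$ then $\delta_n(B)\ge1/4$ for all $n$. In that case, for each
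$\eta>0$ there is an $X$ in $\ell_2(B)$ with $\|X\|\le\eta$ and $R_X\le1$,
such that $U_n$ converges weakly to a Gaussian vector $Z$ and
$$ R_Z\le\eta^2,\qquad\mbox{but}\qquad R_{U_n}\ge1/48\quad\mbox{for all }n.$$
Such vectors also exist in $C[0,1]$.
\end{theorem}
\begin{proof} This is given in Section \ref{sec:fail}. \end{proof}

Thus the Central Limit Theorem does not force convergence of the Poincar\'e
constant to the weak variance. Nor is it needed, since it holds for all
square-integrable summands only in spaces of type 2
(Hoffmann-J{\o}rgensen and Pisier (1976)).

\begin{example}
In $\ell_p$ with $1<p<2$, let $X=\xi\epsilon e_J$, where $\xi$ is standard
exponential, $\xi,\epsilon,J$ are independent and
$\sum_j\pr(J=j)^{p/2}=\infty$. A Gaussian vector with the same covariance
would have $\ep\|Z\|^p=\infty$, so $U_n$ has no weak limit. However
$R_X\le4$ by Lemma \ref{lem:ray}, and so $R_{U_n}\to\sigma_X^2$.
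\end{example}

The rates follow from two strengthenings of subadditivity, which do not
require identical distributions. Let $X_1,\ldots,X_n$ be independent with
$R_i=R_{X_i}$ finite, and let $S=X_1+\cdots+X_n$. For $1\le p\le2$ write
$$ \frac1r=\frac1p-\frac12,\qquad
\rho_p=\Big(\sum_{i=1}^nR_i^{r/2}\Big)^{1/r},\qquad
\mbox{so that }\rho_2=\max_i\sqrt{R_i}.$$

\begin{theorem}\label{thm:type}
If $B$ has type $p$ with constant $T$, then
\begin{equation}\label{eq:type}
\sqrt{R_S}\le\sigma_S+2T\rho_p\sqrt{\min(r/2,\,1+\log n)}.
\end{equation}
For every infinite-dimensional $B$,
\begin{equation}\label{eq:exponent}
\tfrac12\,n^{1/p_B-1}\le\Delta_n(B)\le n^{1/p_B-1+o(1)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:smooth}
If $B$ is $(p,D)$-smooth, then
\begin{equation}\label{eq:smooth}
2R_S\le\sigma_S^2+\left(\sigma_S^p+(4D\rho_p)^p\right)^{2/p}.
\end{equation}
For $p=2$ this reads $R_S\le\sigma_S^2+8D^2\max_iR_i$. Moreover,
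$\delta_n(\ell_2(B))=O(1/n)$ if and only if $B$ is 2-smooth.
\end{theorem}
\begin{proof}
Section \ref{sec:upper} proves (\ref{eq:type}) and (\ref{eq:smooth}), and
Section \ref{sec:lower} proves the remaining claims of both theorems.
\end{proof}

Hilbert space is $(2,1)$-smooth, so the rate stated by Johnson and suggested
by Courtade is a special case. Other classical norms behave differently.

\begin{corollary}\label{cor:classical}
\begin{enumerate}
\item For $1\le p<\infty$, there is a constant $C_p$ such that
$$\tfrac1{16}\,n^{1-\min(p,2)}\le\delta_n(L_p[0,1])\le C_p\,n^{1-\min(p,2)}.$$
\item Let $B$ be $\ell_\infty^d$, or the $d\times d$ matrices with the
operator norm, where $d\ge e^6$. Then
$\sqrt{R_S}\le\sigma_S+2e\rho_2\sqrt{\log d}$, and $\Delta_n(B)$ is within
universal constant factors of $\min(1,\sqrt{(\log d)/n})$.
\end{enumerate}
\end{corollary}
\begin{proof} This is given in Section \ref{sec:lower}. \end{proof}

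We leave open whether the logarithm in (\ref{eq:type}) is needed when $p=2$,
and whether $\ell_2(B)$ can be replaced by $B$ in part 3 of Theorem
\ref{thm:main}.

The upper bounds come from representing each function of the summands by a
vector field. This field is the sum of a part bounded by $\sigma_S$ in every
norm, and a fluctuation which obeys a law of large numbers when $p_B>1$. The
duality step follows the construction of Stein kernels by Courtade, Fathi and
Pananjady (2019). Averaging over the order in which variables are revealed
appears in Chatterjee (2008). Areshidze (2026) uses it to apply Rademacher
type, in a new proof of the theorem of Ivanisvili, van Handel and Volberg
(2020) on Enflo type. Separating off the additive part of a function is the
projection idea of Johnson and Barron (2004).

\section{Upper bounds on $R$ for independent sums}\label{sec:upper}

It is enough to prove (\ref{eq:type}) and (\ref{eq:smooth}) in finite
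dimensions. Indeed, a test function factors through the quotient map $Q$ onto
$B/\bigcap_j\ker t_j$, and the norm of its derivative is unchanged, because
$Q^*$ is an isometry. The quotient inherits the constants $T$ and $D$, while
$R_{QX_i}\le R_i$ and $\sigma_{QS}\le\sigma_S$. So in this section $B$ is
finite-dimensional.

\begin{lemma}\label{lem:dual}
Suppose that $R_X<\infty$ and that $F(X)$ is real, square-integrable and
centred. There is a Borel map $V:B\to B$ with
$\|V(X)\|_2\le\sqrt{R_X}\|F(X)\|_2$ such that
$$\ep F(X)g(X)=\ep\langle g'(X),V(X)\rangle$$
for all test functions $g$. In particular $\ep V(X)=\ep F(X)X$.
\end{lemma}
\begin{proof}
We have $|\ep F(X)g(X)|\le\sqrt{R_X}\|F(X)\|_2\|g'(X)\|_2$. So
$g'\mapsto\ep F(X)g(X)$ is a well-defined bounded functional on a subspace of
$L_2(\mu;B^*)$, where $\mu$ is the law of $X$. Extend it by Hahn--Banach and
represent it by $V\in L_2(\mu;B)$. The last claim is the case of linear $g$.
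\end{proof}

Fix a real function $f=f(X_1,\ldots,X_n)$ with $\ep f=0$ and $\ep f^2=1$,
which is constant on the cells of a product of finite Borel partitions of
$B$. Such functions are dense among all centred functions of norm one. Write
$X_A=(X_j)_{j\in A}$, and $\ep_i$ for integration over $X_i$ alone. For
$i\notin A$, put
$$F_{i,A}=\ep(f\mid X_A,X_i)-\ep(f\mid X_A).$$
For fixed $X_A$ this is a centred function of $X_i$, and only finitely many
such functions occur. Applying Lemma \ref{lem:dual} to each gives a
measurable $V_{i,A}=V_{i,A}(X_A,X_i)$. Conditioning on $(X_j)_{j\ne i}$, we
see that
\begin{equation}\label{eq:fields}
\begin{gathered}
\ep F_{i,A}\,g(S)=\ep\langle g'(S),V_{i,A}\rangle,\qquad
\ep_iV_{i,A}=\ep_i(F_{i,A}X_i),\\
\|V_{i,A}\|_2\le\sqrt{R_i}\,\|F_{i,A}\|_2 .
\end{gathered}
\end{equation}

For an ordering $\pi$ of $\{1,\ldots,n\}$, let $A(i)$ be the set of indices
before $i$. The $F_{i,A(i)}$ are the martingale differences of $f$ in this
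order, so
\begin{equation}\label{eq:mart}
f=\sum_iF_{i,A(i)},\qquad\sum_i\|F_{i,A(i)}\|_2^2=1.
\end{equation}
Let $M_{i,A}=V_{i,A}-\ep_iV_{i,A}$. Writing $\av$ for a uniform average,
define
$$ L=\av_\pi\sum_i\ep_iV_{i,A(i)},\qquad
M^\pi=\sum_iM_{i,A(i)},\qquad M=\av_\pi M^\pi.$$
By (\ref{eq:fields}) and (\ref{eq:mart}),
$\ep f g(S)=\ep\langle g'(S),L+M\rangle$. The supremum of the left side over
$f$ is $\sqrt{\var g(S)}$, and hence
\begin{equation}\label{eq:reduce}
R_S\le\sup_f\|L+M\|_2^2 .
\end{equation}

The next estimate holds for every norm. It says more than
$\|L\|_2\le\sigma_S$, and the surplus is what gives the rate $1/n$.

\begin{lemma}\label{lem:drift}
Let $x=\ep L$. Then $\|x\|^2+\|2L-x\|_2^2\le2\sigma_S^2$. Consequently
$\|x\|\le\|L\|_2\le\sigma_S$.
\end{lemma}
\begin{proof}
Let $H_i$ be real square-integrable variables with $\ep_iH_i=0$. For
$\|t\|\le1$, Cauchy--Schwarz gives
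$$\sum_i\ep_i\big(H_i\,t(X_i)\big)\le
\Big(\sum_i\ep_iH_i^2\Big)^{1/2}\Big(\sum_i\var t(X_i)\Big)^{1/2}
\le\sigma_S\Big(\sum_i\ep_iH_i^2\Big)^{1/2}.$$
Taking the supremum over $t$, squaring and integrating,
\begin{equation}\label{eq:cs}
\Big\|\sum_i\ep_i(H_iX_i)\Big\|_2^2\le\sigma_S^2\sum_i\ep H_i^2 .
\end{equation}

Let $f=\sum_{C\neq\emptyset}f_C$ be the orthogonal Hoeffding decomposition,
in which $f_C$ depends only on $X_C$ and $\ep_if_C=0$ for $i\in C$. Then
$F_{i,A(i)}$ is the sum of the $f_C$ for which $i$ is the last element of
$C$. Averaging over $\pi$,
$$L=\sum_i\ep_i(F_iX_i),\quad\mbox{where }F_i=\sum_{C\ni i}\frac{f_C}{|C|},
\qquad\mbox{and}\qquad x=\sum_i\ep(f_{\{i\}}X_i).$$
Put $a=\sum_i\ep f_{\{i\}}^2$. Taking $H_i=f_{\{i\}}$ in (\ref{eq:cs}) gives
$\|x\|^2\le a\sigma_S^2$. Taking $H_i=2F_i-f_{\{i\}}$ gives
$$\|2L-x\|_2^2\le\sigma_S^2\Big(a+\sum_{|C|\ge2}\frac{4}{|C|}\ep f_C^2\Big)
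\le(2-a)\sigma_S^2 .$$
Adding proves the first claim. The second follows by convexity, since $L$ is
the midpoint of $x$ and $2L-x$.
\end{proof}

For smooth norms we control $M$ by the usual martingale argument, as in
Pisier (1975). Let $(X_i')$ be an independent copy of $(X_i)$, and put
$W_{i,A}=V_{i,A}(X_A,X_i)-V_{i,A}(X_A,X_i')$. Integrating out $X_i'$ turns
$W_{i,A}$ into $M_{i,A}$, and $\|W_{i,A}\|_2\le2\|V_{i,A}\|_2$.

\begin{lemma}\label{lem:martsm}
In any $(p,D)$-smooth norm on $B$, for each $y\in B$ and each $\pi$,
$$\|y+M^\pi\|_2^p\le\|y\|^p+(2D)^p\sum_i\|V_{i,A(i)}\|_2^p .$$
\end{lemma}
\begin{proof}
If $G$ is a function of $X_A$, then $G+W_{i,A}$ and $G-W_{i,A}$ have the same
law. By Jensen's inequality and (\ref{eq:smoothdef}) in $L_2(\Omega;B)$,
$$\|G+M_{i,A}\|_2^p\le\|G+W_{i,A}\|_2^p\le\|G\|_2^p+(2D)^p\|V_{i,A}\|_2^p .$$
Starting from $G=y$, add the terms of $M^\pi$ one at a time in the order $\pi$.
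\end{proof}

\begin{proof}{\bf of inequality (\ref{eq:smooth})}
By (\ref{eq:fields}), (\ref{eq:mart}) and H\"older's inequality,
$\sum_i\|V_{i,A(i)}\|_2^p\le\rho_p^p$. Apply Lemma \ref{lem:martsm} with
$y=x/2$ and average over $\pi$ to get
$$\|x+2M\|_2^p\le\|x\|^p+(4D\rho_p)^p.$$
Now $L+M$ is the midpoint of $2L-x$ and $x+2M$. By convexity and Lemma
\ref{lem:drift},
$$2\|L+M\|_2^2\le2\sigma_S^2-\|x\|^2+\left(\|x\|^p+(4D\rho_p)^p\right)^{2/p}.$$
The right side is nondecreasing in $\|x\|$, because $s\mapsto s^{2/p}$ is
convex. Replace $\|x\|$ by $\sigma_S$ and use (\ref{eq:reduce}).
\end{proof}

Rademacher type does not control general martingales. However, after
averaging over $\pi$ we can regroup $M$ into sums of conditionally
independent terms.

\begin{proof}{\bf of inequality (\ref{eq:type})}
Fix $A$. Given $X_A$, the vectors $W_{i,A}$ for $i\notin A$ are independent
and symmetric. By Jensen's inequality, type $p$ and Minkowski's inequality in
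$L_{2/p}$,
\begin{equation}\label{eq:block}
\Big\|\sum_{i\notin A}M_{i,A}\Big\|_2\le
\Big\|\sum_{i\notin A}\epsilon_iW_{i,A}\Big\|_2\le
2T\Big(\sum_{i\notin A}R_i^{p/2}\|F_{i,A}\|_2^p\Big)^{1/p}.
\end{equation}
In a uniform ordering, the first $n-l$ indices form a uniform set $A$ of that
size, and the next index is uniform outside $A$. Therefore
$M=\sum_{l=1}^nM_{(l)}$, and $\sum_{l=1}^nv_l=1$ by (\ref{eq:mart}), where
$$M_{(l)}=\frac1l\av_{|A|=n-l}\sum_{i\notin A}M_{i,A},\qquad
v_l=\frac1l\av_{|A|=n-l}\sum_{i\notin A}\|F_{i,A}\|_2^2 .$$
Each index lies outside a proportion $l/n$ of these sets. Average
(\ref{eq:block}) using concavity of $s^{1/p}$, and apply H\"older's inequality
over the pairs $(A,i)$. This gives
$$\|M_{(l)}\|_2\le\frac{2T}{l}\Big(\frac ln\Big)^{1/r}\rho_p\,(lv_l)^{1/2}.$$
By Cauchy--Schwarz,
$$\|M\|_2\le2T\rho_p\Big(\sum_{l=1}^n\frac1l\Big(\frac ln\Big)^{2/r}\Big)^{1/2}.$$
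The last sum is at most $1+\log n$. Since $r\ge2$, it is also at most
$\int_0^1s^{2/r-1}ds=r/2$. Combine this with $\|L\|_2\le\sigma_S$ and
(\ref{eq:reduce}).
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

One construction gives all the lower bounds of this section. It shows that
convergence of the Poincar\'e constant contains a law of large numbers.

\begin{lemma}\label{lem:ray}
Let $X=\xi Y$, where $\|Y\|\le1$ and $\xi$ is an independent standard
exponential variable. Let $Y_1,\ldots,Y_n$ be IID copies of $Y$, of which $N$
are nonzero. Then, with $0/0=0$,
$$R_X\le4,\qquad\sigma_X^2\le\|\ep Y\|^2+2\sigma_Y^2,\qquad
R_{U_n}\ge\frac1n\,\ep\frac{\|Y_1+\cdots+Y_n\|^2}{N}.$$
\end{lemma}
\begin{proof}
For $\|y\|\le1$ let $h(s)=g(sy)-g(0)$. Integration by parts gives
$\ep h(\xi)^2=2\ep h(\xi)h'(\xi)$, so
$\ep h(\xi)^2\le4\ep h'(\xi)^2\le4\ep\|g'(\xi y)\|^2$. Integrating over $y$
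proves the first bound. The second follows from
$\var t(X)=(\ep t(Y))^2+2\var t(Y)$.

For the third, let $S=\sum_i\xi_iY_i$. Choose $t_j$ in the unit ball of $B^*$
with $\|z\|=\sup_jt_j(z)$ for all $z$. The test functions
$k^{-1}\log\sum_{j\le k}e^{kt_j(z)}$ have derivatives of norm at most 1, are
dominated by $\|z\|+1$ and converge to $\|z\|$. Hence
$nR_{U_n}=R_S\ge\var\|S\|$.

Condition on the $Y_i$, with $N\ge1$, and keep only the indices with
$Y_i\ne0$. The gamma variable $\Gamma=\sum\xi_i$ has variance $N$. It is
independent of the vector of ratios $\xi_i/\Gamma$, each of which has mean
$1/N$. Since $\|S\|=\Gamma\,\|\sum(\xi_i/\Gamma)Y_i\|$, the conditional
variance of $\|S\|$ is at least
$$N\Big(\ep\Big\|\sum\frac{\xi_i}{\Gamma}Y_i\Big\|\Big)^2\ge
N\Big\|\frac1N\sum Y_i\Big\|^2 .$$
Integrating over the $Y_i$ completes the proof.
\end{proof}

Write $\bar Y_n=(Y_1+\cdots+Y_n)/n$. Since $N\le n$ and $R_{X/2}\le1$, we
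obtain
\begin{align}
2\Delta_n(B)&\ge\|\bar Y_n\|_2-\left(\|\ep Y\|^2+2\sigma_Y^2\right)^{1/2},
\label{eq:low1}\\
4\delta_n(B)&\ge\|\bar Y_n\|_2^2-\|\ep Y\|^2-2\sigma_Y^2 .\label{eq:low2}
\end{align}

We use the theorem of Maurey and Pisier (1976) in the following form.
\emph{If $B$ is infinite-dimensional and $p_B\le q\le2$, then for every $m$
and $\eta>0$, some subspace of $B$ is $(1+\eta)$-isomorphic to $\ell_q^m$.}
The right sides of (\ref{eq:low1}) and (\ref{eq:low2}) depend only on the norm
on the span of the values of $Y$. Letting $\eta\to0$, we may therefore
evaluate them for vectors $Y$ in $\ell_q^m$.

Below, $J$ is uniform on $\{1,\ldots,m\}$ and independent of $\epsilon$. For
fixed $n$, its copies $J_1,\ldots,J_n$ are distinct with probability tending
to 1 as $m\to\infty$.

\begin{proof}{\bf of Theorem \ref{thm:type}}
It remains to prove (\ref{eq:exponent}). If $R_X\le1$, the summands
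$X_i/\sqrt n$ have $\rho_p\le n^{1/p-1}$. So (\ref{eq:type}) gives
$\Delta_n(B)=O(n^{1/p-1})$ for each $1\le p<p_B$. Together with
$\Delta_n\le1$, this proves the upper bound.

For the lower bound, take $q\in[p_B,2]$ with $q>1$, and $Y=\epsilon e_J$ in
$\ell_q^m$. Then $\ep Y=0$ and $\sigma_Y^2=m^{2/q-2}\to0$. When the $J_i$ are
distinct, $\|\bar Y_n\|=n^{1/q-1}$. Letting $m\to\infty$ in (\ref{eq:low1})
gives $2\Delta_n(B)\ge n^{1/q-1}$, and we let $q$ tend to $p_B$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:smooth}}
If $B$ is $(2,D)$-smooth then so is $\ell_2(B)$, and (\ref{eq:smooth}) gives
$\delta_n(\ell_2(B))\le8D^2/n$.

Conversely, suppose that $\delta_n(\ell_2(B))\le C/n$ for all $n$. Fix unit
vectors $x,y\in B$ and put
$$\psi(s)=\tfrac12\|x+sy\|^2+\tfrac12\|x-sy\|^2-1 .$$
This function is even and convex, with $\psi(0)=0$. The space
$L_2(\{-1,1\}^m;B)$ embeds isometrically in $\ell_2(B)$. In it take
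$Y=(x+\epsilon\,\omega_Jy)/2$, where the $\omega_j$ are the coordinate
functions on the cube. The vectors $\omega_jy$ form an orthonormal basis of a
Euclidean subspace, so $\sigma_Y^2=1/(4m)$. Also $\|\ep Y\|=1/2$.

When the $J_i$ are distinct, $4\|\bar Y_n\|^2=1+\ep\psi(\bar\epsilon_n)$,
where $\bar\epsilon_n$ is the mean of $n$ signs. By H\"older's inequality and
$\ep\bar\epsilon_n^4\le3/n^2$, we have $\ep|\bar\epsilon_n|\ge(3n)^{-1/2}$.
Jensen's inequality and (\ref{eq:low2}), with $m\to\infty$, now give
$$\psi\big((3n)^{-1/2}\big)\le\ep\psi(\bar\epsilon_n)\le16C/n .$$
For $0<s\le3^{-1/2}$, take $n=\lfloor1/(3s^2)\rfloor\ge1/(6s^2)$ to get
$\psi(s)\le96Cs^2$. For larger $s$ we have $\psi(s)\le2s+s^2\le5s^2$. By
homogeneity, $B$ is $(2,D)$-smooth with $D^2=\max(96C,5)$.
\end{proof}

\begin{proof}{\bf of Corollary \ref{cor:classical}}
We use two known inequalities, both found in Ball, Carlen and Lieb (1994).
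For $1<p\le2$ and $1/p+1/p'=1$, Clarkson's inequality
$$\big(\tfrac12\|x+y\|^{p'}+\tfrac12\|x-y\|^{p'}\big)^{p/p'}\le\|x\|^p+\|y\|^p$$
holds in $L_p$, which is therefore $(p,1)$-smooth. For $2\le p<\infty$, the
$L_p$ and Schatten $p$-norms are $(2,\sqrt{p-1})$-smooth.

\emph{Part 1.} The upper bound follows from (\ref{eq:smooth}) and
$\sigma_X\le1$, and is trivial for $p=1$. Put $q=\min(p,2)$, which is $p_B$
for $B=L_p[0,1]$. If $q>1$, take $Y=(e_0+\epsilon e_J)/2$ in $\ell_q^{m+1}$.
Letting $m\to\infty$ in (\ref{eq:low2}) gives
$$16\delta_n\ge(1+n^{1-q})^{2/q}-1\ge n^{1-q}.$$
If $q=1$, then $\delta_n\ge\Delta_n^2\ge1/4$ by (\ref{eq:exponent}).

\emph{Part 2.} Let $q=\log d$. The $\ell_q$ norm, or the Schatten $q$-norm,
lies between $\|\cdot\|$ and $e\|\cdot\|$. Construct $L$ and $M$ in the
original norm, and apply Lemma \ref{lem:martsm} in the $q$-norm with $y=0$.
This gives $\|M\|_2\le2e\rho_2\sqrt{\log d}$, and the upper bounds follow from
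(\ref{eq:reduce}) and Lemma \ref{lem:drift}.

For the lower bound, the diagonal matrices form a copy of $\ell_\infty^d$, so
one choice of $Y$ serves for both spaces. Let
$k=\min(n,\lfloor\frac16\log d\rfloor)$, $m=100k$ and $\theta=k/n$. There are
at most $(100e)^k\le d$ subsets $A$ of $\{1,\ldots,m\}$ of size $k$, and we
use them to index coordinates. Let $Y=({\bf 1}_{J\in A})_A$ with probability
$\theta$, and $Y=0$ otherwise. In the notation of Lemma \ref{lem:ray},
$$\sigma_X^2\le(\theta/100)^2+2\theta/100\le\theta/49,\qquad
\|Y_1+\cdots+Y_n\|\ge\min(N,k).$$
Since $N$ is binomial with mean $k$, we have
$\ep\min(N,k)=k-\frac12\ep|N-k|\ge k/2$. That lemma and Cauchy--Schwarz give
$nR_{U_n}\ge(k/2)^2/\ep N=k/4$. Hence
$2\Delta_n\ge(\frac12-\frac17)\sqrt{k/n}$.
\end{proof}

\section{Failure of convergence without type}\label{sec:fail}

The vectors of Section \ref{sec:lower} depend on $n$. To defeat all $n$ with
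one law, we need examples of small diameter, so that infinitely many can be
placed side by side. First we check that the ambient space does not matter.

\begin{lemma}\label{lem:ambient}
If $X$ is bounded and takes values in a closed subspace $E$ of $B$, then
$R_X$ is the same in $E$ as in $B$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}, the constant in $B$ is at most that in $E$. For the
converse, let $g=\phi\circ t$ be a test function on $E$, extend $t$ to a
bounded linear map $B\to\re^k$, and fix $\eta>0$. Let $K$ be a compact set
containing $tX$ almost surely.

Choose finitely many smooth, compactly supported $\chi_j\ge0$ with sum 1 on
$K$, and points $y_j$, such that
$\|(\nabla\phi(y)-\nabla\phi(y_j))\cdot t\|_{B^*}\le\eta$ on the support of
$\chi_j$. By Hahn--Banach there are $s_j\in B^*$, vanishing on $E$, with
$\|\nabla\phi(y_j)\cdot t+s_j\|_{B^*}=\|\nabla\phi(y_j)\cdot t\|_{E^*}$. Then
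$$\tilde g(z)=\phi(tz)+\sum_j\chi_j(tz)\sin s_j(z)$$
is a test function on $B$ which equals $g$ on $E$. For $z\in E$ with
$tz\in K$,
$$\tilde g'(z)=\sum_j\chi_j(tz)\big(\nabla\phi(tz)\cdot t+s_j\big),$$
so $\|\tilde g'(z)\|_{B^*}\le\|g'(z)\|_{E^*}+2\eta$. Apply the Poincar\'e
inequality to $\tilde g$ and let $\eta\to0$.
\end{proof}

Our building block is the staircase $\gamma:[0,1]\to\ell_q^m$, which starts
at 0 and moves at unit speed a distance $1/m$ along each coordinate in turn:
$$\gamma(u)_j=\min\Big(\frac1m,\ \max\Big(u-\frac{j-1}m,\,0\Big)\Big).$$

\begin{lemma}\label{lem:stair}
Let $1<q\le2$ and $\beta=m^{1/q-1}$, and let $X=\gamma(u)$ with $u$ uniform
on $[0,1]$. Then $\|X\|\le\beta$ and $R_X\le1/\pi^2$. For all $n$,
$$\|U_n\|_2\le\beta,\qquad
\sqrt{R_{U_n}}\ge\frac{12^{-1/2}-\sqrt n/m}{2n^{1-1/q}} .$$
\end{lemma}
\begin{proof}
The coordinates of $X$ lie in $[0,1/m]$, so $\|X\|\le\beta$. For the same
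reason,
$$\ep\|U_n\|^2\le m^{2/q-1}\sum_j\var\gamma(u)_j\le\beta^2.$$
The uniform law has Poincar\'e constant $1/\pi^2$, and
$|(g\circ\gamma)'|\le\|g'\circ\gamma\|$. This bounds $R_X$.

Now let $S=\sum_{i=1}^n\gamma(u_i)$, with coordinates $S_j$, and
$$g(z)=\sum_{j=1}^m\Big(z_j-\frac{\sin(2\pi mz_j)}{2\pi m}\Big),\qquad
\partial_jg(z)=1-\cos(2\pi mz_j).$$
Each $\gamma(u_i)$ has at most one coordinate outside $\{0,1/m\}$, so $mS_j$
is an integer for all but at most $n$ indices $j$. Hence
$\|g'(S)\|\le2n^{1-1/q}$. Since $\sum_jS_j=\sum_iu_i$, we also have
$|g(S)-\sum_iu_i|\le n/m$. Thus $\sqrt{\var g(S)}\ge\sqrt{n/12}-n/m$, and the
claim follows from $R_{U_n}=R_S/n$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:main}}
If $p_B>1$, then $B$ and $\ell_2(B)$ have some type $p\in(1,2)$. Inequality
(\ref{eq:type}) gives $\Delta_n=O(n^{1/p-1})$ in both spaces, and parts 2 and
3 follow.

Suppose that $p_B=1$. Then $B$ is infinite-dimensional, and
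$\delta_n\ge\Delta_n^2\ge1/4$ by (\ref{eq:exponent}), so part 2 fails. It
remains to construct $X$, which for small $\eta$ also disproves part 3.

Let $q_k=1+1/k$, and choose $m_k\to\infty$ so fast that
$\beta_k=m_k^{1/q_k-1}$ satisfies $4\sum_k\beta_k^2\le\eta^2$. By the
Maurey--Pisier theorem there are linear maps $Q_k:\ell_{q_k}^{m_k}\to B$ with
$\|z\|\le\|Q_kz\|\le2\|z\|$. With $\gamma_k$ the corresponding staircases and
$u_k$ independent uniform variables, define
$$X=\big(Q_1\gamma_1(u_1),\,Q_2\gamma_2(u_2),\,\ldots\big)\in\ell_2(B).$$
Then $\|X\|\le\eta$, and each coordinate has Poincar\'e constant at most
$4/\pi^2\le1$.

Let $P_K$ keep the first $K$ coordinates. The dual of $\ell_2(B)$ is
$\ell_2(B^*)$, so the Efron--Stein inequality gives
$$\var g(P_KX)\le\sum_{k\le K}\ep\|\partial_kg(P_KX)\|^2\le\ep\|g'(P_KX)\|^2.$$
Letting $K\to\infty$ shows that $R_X\le1$.

The vectors $P_KU_n$ lie in a fixed finite-dimensional space, where the
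Central Limit Theorem holds. By Lemma \ref{lem:stair},
$\|U_n-P_KU_n\|_2^2\le4\sum_{k>K}\beta_k^2$ for all $n$. So the sequence
$U_n$ is tight, and it converges weakly to a Gaussian vector $Z$ with the
covariance of $X$. By Lemma \ref{lem:basic}, $R_Z=\sigma_X^2\le\eta^2$.

The $k$th coordinate map is a contraction, and so is $Q_k^{-1}$ on the range
of $Q_k$. Lemmas \ref{lem:basic}, \ref{lem:ambient} and \ref{lem:stair}
therefore give, for all $n$ and $k$,
$$\sqrt{R_{U_n}}\ge\frac{12^{-1/2}-\sqrt n/m_k}{2n^{1-1/q_k}}.$$
Letting $k\to\infty$, we obtain $R_{U_n}\ge1/48$.

Finally, take $B=\ell_1$. By the Banach--Mazur theorem, $\ell_2(\ell_1)$
embeds isometrically in $C[0,1]$. By Lemma \ref{lem:ambient}, the image of
$X$ has all the same properties.
\end{proof}

\end{document}
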